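\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{An Equal-Area Proof of Fisher's Similarity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a centered elliptical pair with equal scales, the Fisher transformation of Thorndike's resemblance has a hyperbolic secant distribution, located at the Fisher transformation of the correlation. We prove this theorem with a single change of variables, whose Jacobian is constant. It folds an ellipse of area $\pi$ onto the region under the graph of the hyperbolic secant, and the density is read off as the height of that region. The proof evaluates no integral, does not pass through the Gaussian or Cauchy distribution, and requires neither moments nor a density of the data. The same argument gives the exact distribution under unequal scales and for several equicorrelated variables.
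\end{abstract}

\noindent{\small\textit{Keywords:} Correlation, Fisher Transformation, Elliptical Distributions, Hyperbolic Secant Distribution}

\noindent{\small\textit{JEL Classification:} C13, C46}

\section{Introduction}

Exact inference about a correlation coefficient calls for a statistic whose distribution is free of nuisance parameters. An early example comes from the study of twins. \citet{Thorndike1905} measured the resemblance within a single pair of observations, and \citet{Fisher1919} found that, for Gaussian pairs with equal variances, a transformation of this measure has a hyperbolic secant distribution. \citet[Theorem~1]{Archakov2026a} extends the result to elliptical distributions and builds a class of robust correlation estimators on it. His proof starts from polar coordinates, changes variables to the resemblance, integrates out the radius with the help of a lemma on density generators, and changes variables again to reach the Fisher scale.

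The simplest earlier proof known to us is that of \citet[Section~2]{Ding2014}, for the Gaussian case. The standardized sum and difference of the two variables are independent normals, so their ratio is Cauchy, and the logarithm of the absolute value of a Cauchy variable is hyperbolic secant. The argument extends to elliptical vectors, since their component ratios are also Cauchy (see \citet{ArnoldBrockett1992}). The revised paper \citet{Archakov2026b} records this Cauchy formulation and points to the use of the same log-ratio in \citet{Smyth1994}.\footnote{We rely on the main text of the revision. Its Supplementary Appendix was not available to us.}

In this paper, we obtain the hyperbolic secant without an intermediate distribution. The resemblance depends only on the direction of an observation, so any one member of the elliptical family may stand in for the rest. We choose the uniform distribution on a solid ellipse. If the transformed resemblance and $|x_1^2-x_2^2|$ are taken as coordinates, uniformity is preserved, and the inequality defining the ellipse says that the point lies below the graph of the hyperbolic secant.

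The tools are classical. The irrelevance of the radial component is the basis of angular methods such as that of \citet{Tyler1987}, and the coordinates are the usual hyperbolic ones. Producing a distribution by mapping a region, with constant Jacobian, onto the region under its density is the idea behind the ratio-of-uniforms method of \citet{KindermanMonahan1977} and its generalizations (see \citet{Devroye1986}, \citet{JonesLunn1996}), where a half-disc yields the Cauchy distribution. Our contribution is to combine these tools into a proof of the theorem, which we have not seen done elsewhere.

Section~\ref{sec:main} states the theorem and compares the arguments. Sections~\ref{sec:het} and~\ref{sec:multi} give two further uses of the method, on which the main proof does not depend. The proofs are in the Appendix.

\section{The Distribution of the Similarity Measure}\label{sec:main}

A random vector $x\in\mathbb{R}^n$ is elliptical with zero location and positive definite scatter matrix $\Sigma$ if
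\begin{equation}\label{eq:ell}
x\overset{d}{=}RAu,\qquad AA'=\Sigma,
\end{equation}
where $A$ is $n\times n$, $u$ is uniform on the unit sphere, and $R\geq0$ is independent of $u$.\footnote{Equivalently, the characteristic function of $x$ at $v$ depends only on $v'\Sigma v$; see \citet{Cambanis1981}. The class contains every distribution with a density of the form $g(x'\Sigma^{-1}x)$.} As in \citet{Archakov2026a}, we assume throughout that $x\neq0$ almost surely, that is, $R>0$; the resemblance is undefined otherwise. For any $c>0$, the family includes the uniform distribution on $\{x:x'\Sigma^{-1}x\leq c\}$, which is the image under $A$ of the uniform distribution on a ball.

For $n=2$, the resemblance and its Fisher transformation, called the similarity measure, are
\begin{equation}\label{eq:phi}
r=\frac{2x_1x_2}{x_1^2+x_2^2},\qquad
\phi_r=\frac12\log\frac{1+r}{1-r}=\log\left|\frac{x_1+x_2}{x_1-x_2}\right|.
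\end{equation}
Write $\sigma_1^2$, $\sigma_2^2$ and $\sigma_{12}$ for the entries of $\Sigma$. The correlation is $\rho=\sigma_{12}/(\sigma_1\sigma_2)$, and its Fisher transformation $\phi_\rho=\frac12\log\frac{1+\rho}{1-\rho}$ satisfies $\rho=\tanh\phi_\rho$.

\begin{thm}[Fisher, 1919; Archakov, 2026a]\label{thm:main}
Let $x=(x_1,x_2)'$ be elliptical with zero location and a positive definite scatter matrix in which $\sigma_1=\sigma_2$. Then $\phi_r$ is almost surely finite and has the density
\[
f(t)=\frac1\pi\sech(t-\phi_\rho),\qquad t\in\mathbb{R}.
\]
\end{thm}

The proof gives each factor in this formula a meaning. The number $\pi$ is the area of an ellipse with the shape of $\Sigma$. With $y=|x_1^2-x_2^2|$, the equation of that ellipse is $y=\sech(\phi_r-\phi_\rho)$.

Our proof shares one step with the Cauchy argument, the removal of $R$. The Cauchy argument then determines three distributions in turn: that of the standardized sum and difference, that of their ratio, and that of the logarithm of its absolute value. Ding's proof is brief because it quotes the last two. Deriving them takes either an integral for the density of a ratio and a further change of variables, or a passage to the polar angle and the differentiation of an arctangent. Here the three steps are replaced by one $2\times2$ determinant and the subtraction formula for $\cosh$. The variables are never decorrelated, and every distribution that is computed before the last line is uniform.

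\section{Similarity under Scale Heterogeneity}\label{sec:het}

When the scales differ, the quadratic form of the ellipse acquires a multiple of $x_1^2-x_2^2=\pm y$, so the same coordinates apply. Let $\xi=2\sigma_{12}/(\sigma_1^2+\sigma_2^2)$ be the coefficient of resemblance of \citet{Archakov2026a}, and let $\phi_\xi$ be its Fisher transformation.

\begin{prop}\label{prop:het}
Let $x=(x_1,x_2)'$ be elliptical with zero location and any positive definite scatter matrix $\Sigma$. Then $\phi_r$ has the density
\[
f(t)=\frac1\pi\cdot\frac{k\cosh(t-\phi_\xi)}{1+k^2\sinh^2(t-\phi_\xi)},
\qquad k=\sqrt{1+\frac{(\sigma_2^2-\sigma_1^2)^2}{4\det\Sigma}}.
\]
\end{prop}

The formula agrees with Lemma~A.2 of \citet{Archakov2026a} applied to $(x_1-x_2,x_1+x_2)'$. It displays the symmetry about $\phi_\xi$ stated in his Proposition~2. It also gives $\mathbb{P}(|\phi_r-\phi_\xi|\leq s)=\frac2\pi\arctan(k\sinh s)$ for $s>0$. This probability increases with $k$, so the similarity measure is most dispersed when the scales are equal.

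\section{Similarity for Equicorrelated Variables}\label{sec:multi}

For $n\geq2$, let $P_n$ be the orthogonal projection onto the vector of ones, and let $P_n^\perp=I_n-P_n$. Suppose that $\Sigma$ has equal diagonal entries and a common correlation $\rho\in(-\frac1{n-1},1)$. Following \citet{Archakov2026a}, put
\[
\phi_r=\frac1n\log\frac{x'P_nx}{x'P_n^\perp x},\qquad
\phi_\rho=\frac1n\log\frac{1+(n-1)\rho}{1-\rho}.
\]
Replacing area by volume recovers his Proposition~4.

\begin{prop}[Archakov, 2026a]\label{prop:multi}
Let $x\in\mathbb{R}^n$ be elliptical with zero location and a scatter matrix of this form. Then $\phi_r$ has the density
\[
f(t)=\frac{n}{\mathcal{B}\bigl(\frac12,\frac{n-1}2\bigr)}\cdot
\frac{e^{n(t-\phi_\rho)/2}}{\bigl(1+e^{n(t-\phi_\rho)}\bigr)^{n/2}},
\]
where $\mathcal{B}$ is the beta function.
\end{prop}

As in the bivariate case, the second factor describes the boundary of an ellipsoid in the new coordinates, and the first is the constant density below that boundary.

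\section{Conclusion}

The hyperbolic secant in Fisher's theorem is the boundary of the scatter ellipse, drawn in coordinates that preserve ratios of areas. This observation proves the theorem for the whole elliptical family, including its members without a density. With small changes it also covers unequal scales and equicorrelated vectors, so none of these results needs an integration over the elliptical generator.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
The factor $R$ in \eqref{eq:ell} cancels from $r$, so we may take $x$ uniform on the ellipse
\[
E=\bigl\{x:\ (x_1^2+x_2^2)\cosh\phi_\rho-2x_1x_2\sinh\phi_\rho\leq1\bigr\}.
\]
Indeed, this quadratic form is a positive multiple of $x_1^2+x_2^2-2\rho x_1x_2$, and hence of $x'\Sigma^{-1}x$. Its determinant is one, so $E$ has area $\pi$.

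Discard the lines $x_1=\pm x_2$, which have zero area, and put $w=x_1^2-x_2^2$ and $y=|w|$. By \eqref{eq:phi}, $(x_1\pm x_2)^2=ye^{\pm\phi_r}$, that is,
\begin{equation}\label{eq:coord}
x_1^2+x_2^2=y\cosh\phi_r,\qquad 2x_1x_2=y\sinh\phi_r.
\end{equation}
Hence $x\in E$ exactly when $y\cosh(\phi_r-\phi_\rho)\leq1$.

Each $(\phi_r,y)\in\mathbb{R}\times(0,\infty)$ comes from four points $x$, one for each choice of the signs of $x_1+x_2$ and $x_1-x_2$, and the absolute Jacobian of $x\mapsto(\phi_r,y)$ is
\begin{equation}\label{eq:jac}
\left|\det\begin{pmatrix}-2x_2/w&2x_1/w\\ 2x_1&-2x_2\end{pmatrix}\right|=4.
\end{equation}
Thus $(\phi_r,y)$ has the constant density $4\cdot\frac14\cdot\frac1\pi=\frac1\pi$ on the region $0<y\leq\sech(\phi_r-\phi_\rho)$. The density of $\phi_r$ is this constant times the height of the region. $\square$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:het}.}
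Multiplying $\Sigma$ by a positive number changes neither $\xi$, nor $k$, nor the distribution of $\phi_r$. We may therefore assume $\det\Sigma=1$ and take $x$ uniform on $\{x'\Sigma^{-1}x\leq1\}$, which has area $\pi$. Put $m=(\sigma_1^2+\sigma_2^2)/2$ and $d=(\sigma_2^2-\sigma_1^2)/2$. Since $m^2-\sigma_{12}^2=1+d^2=k^2$ and $\sigma_{12}/m=\xi$, we have $m=k\cosh\phi_\xi$ and $\sigma_{12}=k\sinh\phi_\xi$. By \eqref{eq:coord},
\[
x'\Sigma^{-1}x=m(x_1^2+x_2^2)-2\sigma_{12}x_1x_2+d\,(x_1^2-x_2^2)
=y\bigl[k\cosh(\phi_r-\phi_\xi)\pm d\bigr].
\]
The bracket is positive because $k>|d|$, and each sign occurs at two of the four preimages of $(\phi_r,y)$. By \eqref{eq:jac}, each preimage that lies in the ellipse contributes $1/(4\pi)$ to the joint density. Adding the heights gives, with $s=t-\phi_\xi$,
\[
f(t)=\frac1{2\pi}\left[\frac1{k\cosh s+d}+\frac1{k\cosh s-d}\right]
=\frac1\pi\cdot\frac{k\cosh s}{1+k^2\sinh^2s}.\qquad\square
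\]

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:multi}.}
Write $S_{j-1}=2\pi^{j/2}/\Gamma(j/2)$ for the surface measure of the unit sphere in $\mathbb{R}^j$. Again assume $\det\Sigma=1$ and take $x$ uniform on $\{x'\Sigma^{-1}x\leq1\}$, which has volume $S_{n-1}/n$. We have $\Sigma=\lambda_+P_n+\lambda_-P_n^\perp$ with $\lambda_+/\lambda_-=e^{n\phi_\rho}$ and $\lambda_+\lambda_-^{n-1}=1$, so $\lambda_+=e^{(n-1)\phi_\rho}$ and $\lambda_-=e^{-\phi_\rho}$.

Put $a=\|P_nx\|$, $b=\|P_n^\perp x\|$ and $y=ab^{n-1}$, so that $\phi_r=\frac2n\log(a/b)$. The map $(a,b)\mapsto(\phi_r,y)$ is a bijection from $(0,\infty)^2$ onto $\mathbb{R}\times(0,\infty)$, with inverse given by $a^2=y^{2/n}e^{(n-1)\phi_r}$ and $b^2=y^{2/n}e^{-\phi_r}$. With $s=\phi_r-\phi_\rho$,
\[
x'\Sigma^{-1}x=\frac{a^2}{\lambda_+}+\frac{b^2}{\lambda_-}=y^{2/n}e^{-s}(1+e^{ns}),
\]
so the ellipsoid becomes the region $0<y\leq e^{ns/2}(1+e^{ns})^{-n/2}$.

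The image of Lebesgue measure under $x\mapsto(a,b)$ is $2S_{n-2}b^{n-2}\,da\,db$, and the Jacobian of $(a,b)\mapsto(\phi_r,y)$ is
\[
\det\begin{pmatrix}2/(na)&-2/(nb)\\ b^{n-1}&(n-1)ab^{n-2}\end{pmatrix}=2b^{n-2}.
\]
Thus $(\phi_r,y)$ has the constant density $nS_{n-2}/S_{n-1}=n/\mathcal{B}\bigl(\frac12,\frac{n-1}2\bigr)$ on that region. Multiplying by the height of the region gives the stated density. $\square$

\end{document}
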